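# Parity obstructions and the accuracy of one-bit quantization of finite frame expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

The smallest error attainable by one-bit quantization of a finite frame expansion in $\mathbb R^d$ is studied when reconstruction uses the canonical dual frame. The $N$ frame vectors $e_n$ have norm at most one, signals have norm at most $\alpha<1$, and the encoder need not be causal. Let $\Psi(\xi)$ be the sum of the distances from the numbers $\langle \xi,e_n\rangle$ to the integers. When $\Psi(\xi)\le 1/2$ and $\xi$ is not too short, a parity argument bounds the error from below. A converse is proved for arbitrary frames: if $\Psi$ exceeds a threshold of order $(1-\alpha)^{-1}d\log N\log(NR)$ for $1/(2\sqrt d)\le\|\xi\|\le R$, then the error is at most $12d/(AR)$, where $A$ is the lower frame bound.

This is applied to frames sampled uniformly from a fixed path $E$. If $E$ is of Hölder class $C^\beta$ and no component $\langle \xi,E\rangle$, $\xi\neq0$, is a polynomial of degree less than $\beta$, then the error is $O(N^{-\beta-1})$, and this is sharp over the class. For a $C^\infty$ path, the error decays faster than every power of $N$ if and only if no component is a polynomial. If such a path is also analytic and solves a linear differential equation with polynomial coefficients, then the error is at most $\exp(-N^c)$ for some $c>0$ and all large $N$.

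*Key words:* Quantization, Finite frames, Canonical dual, Frame paths, Subset sums.

## 1 Introduction

A redundant expansion can be accurate even when each of its coefficients is stored very coarsely. Let $F=\{e_n\}_{n=1}^N$ be a frame for $\mathbb R^d$ with frame operator $S$. One-bit quantization replaces

$$x=\sum_{n=1}^N\langle x,e_n\rangle S^{-1}e_n\qquad\text{by}\qquad \widetilde x=\sum_{n=1}^N q_nS^{-1}e_n,\quad q_n\in\{-1,1\}.\tag{1}$$

The basic question is how small $\|x-\widetilde x\|$ can be made, and which property of the frame decides this.

For bandlimited functions on the line, Sigma-Delta ($\Sigma\Delta$) schemes achieve every polynomial rate in the oversampling ratio [1], and even exponential rates [2]. Benedetto, Powell, and Yılmaz brought these schemes to finite frames [3,4] and found that the picture changes at second order. The error then contains a boundary term which is governed by the parity of $\sum q_n$. For harmonic frames in even dimensions, the scheme of [4] has error $O(N^{-2})$ when $N$ is even, but error of exact order $N^{-1}$ when $N$ is odd. This leaves open which losses of this kind belong to the scheme and which belong to the frame.

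Later work reached high accuracy by modifying the problem. One may replace the canonical dual by another dual [5–7], design special frames [8,9], or give the decoder the boundary states [10]. On the circle, a small shift of the signal restores second order accuracy for the shifted signal, and higher orders are left open in [11]. For a general unit-norm tight frame and the decoder (1), the best bound we know of in fixed dimension is $O(1/N)$. It comes from rounding a vertex of a polytope, as in [12], cf. [13]. Exponentially accurate signed sums are known for random scalars [14], but that result says nothing about a given frame.

In this paper the frame is given and the decoder (1) is fixed. We show that a parity obstruction of the type met in [4] is, in a quantitative sense, the only obstruction to accuracy.

## 2 Overview and main results

Section 3 defines the optimal one-bit error $\operatorname{err}_\alpha(F)$ on the ball $\|x\|\le\alpha<1$, and the *defect*

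$$\Psi(\xi)=\sum_{n=1}^N\operatorname{dist}(\langle\xi,e_n\rangle,\mathbb Z).$$

Assume $\|e_n\|\le1$, and let $A\le B$ be frame bounds. If $\Psi(\xi)\le1/2$ and $\|\xi\|\ge1/(\alpha A)$, then

$$\operatorname{err}_\alpha(F)\ge \frac1{2B\|\xi\|}.$$

Sections 4 and 5 prove our main result, Theorem 5.1, which is a converse. For an absolute constant $C_0$ and any $R\ge1$,

$$\min_{1/(2\sqrt d)\le\|\xi\|\le R}\Psi(\xi)\ge\frac{C_0\,d\log N\log(NR)}{1-\alpha}\quad\Longrightarrow\quad\operatorname{err}_\alpha(F)\le\frac{12d}{AR}.$$

No ordering, smoothness, or randomness of the frame is assumed. The thresholds in the two statements differ, and Example 5.2 shows that a factor of order $\log R$ between them is unavoidable.

Section 6 treats frames $F_N=\{E(n/N)\}_{n=1}^N$ sampled from a fixed path, a setting introduced in [15]. Let $k(E)$ be the least degree of a polynomial of the form $\langle\xi,E(t)\rangle$ with $\xi\ne0$, and let $k(E)=\infty$ if there is none. We prove the following as $N\to\infty$.

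- If $E\in C^\beta$ and $k(E)\ge\beta$, the error is $O(N^{-\beta-1})$. This is sharp over the class. For $\beta=r$, it is a full power of $N$ smaller than the frame variation bound for an $r$th order $\Sigma\Delta$ scheme with its boundary terms deleted.
- If $E\in C^\infty$, the error decays faster than every power of $N$ exactly when $k(E)=\infty$. If $k(E)=k$ is finite and is attained by a polynomial with rational coefficients, the error has exact order $N^{-k-1}$.
- If $k(E)=\infty$, and $E$ is analytic and solves a linear differential equation with polynomial coefficients, the error is at most $\exp(-N^c)$ for some $c>0$.

Section 7 transfers the upper bounds to multibit alphabets.

These results concern the best choice of bits. Our encoder sees the whole signal and is not a causal recursion. For polynomial error rates in fixed dimension, the bits can be found in polynomial time.

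We briefly indicate where the methods come from. Classical transference theorems [16] relate integer combinations of vectors to quantities like $\Psi$, but they lose a factor at least linear in $N$ and do not produce signs. Fourier analysis of signed sums leads to the sum of the *squared* distances to the integers, as in [17] and in the least common denominator of [18]. That sum can be bounded while $\Psi$ is of order $\sqrt N$, so it does not match the parity obstruction. We instead grow a set of subset sums one vector at a time, following Erdős and Heilbronn [19] and Olson [20]. The step which produces the first power is the isoperimetric estimate in Lemma 4.3. In Lemma 6.5, the combination of a pigeonhole polynomial with Dobrowolski's work follows an idea of Konyagin [21], and the use of cyclotomic norms is related to Boyd's argument in [22].

## 3 Finite frames and the parity obstruction

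Throughout, $N\ge2$, $0<\alpha<1$, and $F=\{e_n\}_{n=1}^N\subset\mathbb R^d$ satisfies $\|e_n\|\le1$ in the Euclidean norm. The frame operator $Sx=\sum\langle x,e_n\rangle e_n$ satisfies $A\|x\|^2\le\langle Sx,x\rangle\le B\|x\|^2$ with $A>0$. For a unit-norm tight frame, $A=B=N/d$.

**Definition 3.1** *The* optimal one-bit error *of $F$ is*

$$\operatorname{err}_\alpha(F)=\max_{\|x\|\le\alpha}\ \min_{q\in\{-1,1\}^N}\Big\|x-\sum_{n=1}^Nq_nS^{-1}e_n\Big\|.$$

*Write $\|t\|_{\mathbb T}=\operatorname{dist}(t,\mathbb Z)$. For $I\subseteq\{1,\dots,N\}$, put*

$$\Psi_I(\xi)=\sum_{n\in I}\|\langle\xi,e_n\rangle\|_{\mathbb T},\qquad \Sigma(I)=\Big\{\sum_{n\in I'}e_n: I'\subseteq I\Big\}.$$

*The* defect *of $F$ is $\Psi=\Psi_{\{1,\dots,N\}}$.*

Each $\Psi_I$ is $N$-Lipschitz, and

$$\Psi_I(\xi)=\sum_{n\in I}|\langle\xi,e_n\rangle|\qquad\text{if }\|\xi\|\le1/2.\tag{2}$$

The following rounding lemma is standard.

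**Lemma 3.2** *Every point $\sum_{n\in I}p_ne_n$ with $0\le p_n\le1$ is within $\sqrt d/2$ of $\Sigma(I)$. In particular, $\operatorname{err}_\alpha(F)\le\sqrt d/A$.*

**PROOF.** The coefficient vectors in $[0,1]^I$ which represent the point form a polytope. At a vertex of this polytope, at most $d$ coordinates lie in $(0,1)$. Round these independently to $0$ or $1$, preserving their means. The expected squared error is at most $d/4$. For the last assertion, take $p_n=(1+\langle x,e_n\rangle)/2$. $\square$

The next statement puts the parity argument of [4, Lemma 6.3] in a form that applies to every encoder. See also [11, Lemma 3].

**Theorem 3.3** *If $\Psi(\xi)\le1/2$ and $\|\xi\|\ge1/(\alpha A)$, then $\operatorname{err}_\alpha(F)\ge1/(2B\|\xi\|)$.*

**PROOF.** Let $w=S\xi$, so that $1/\alpha\le\|w\|\le B\|\xi\|$. Let $m_n$ be an integer nearest to $\langle\xi,e_n\rangle$. For every choice of signs, $\langle w,\widetilde x\rangle=\sum q_n\langle\xi,e_n\rangle$ is within $1/2$ of $\sum q_nm_n$, and this integer has the parity of $\sum m_n$.

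Choose $j\in\{0,1\}$ of the other parity, and let $x=jw/\|w\|^2$. Then $\|x\|\le\alpha$ and $|\langle w,x-\widetilde x\rangle|\ge1/2$ for all signs. $\square$

## 4 Growth of subset sums

Our aim is to reserve a small part of the frame whose subset sums are finely spread over a ball of radius $\sqrt d$. The reserved bits can then correct the error left by Lemma 3.2.

Fix $R\ge1$ and set

$$\epsilon=\frac{3d}{R},\qquad \mathcal R=\Big\{\xi:\frac1{20\sqrt d}\le\|\xi\|\le R\Big\}.$$

Let $\Omega(J)$ be the union of the closed balls of radius $\epsilon$ centered at the points of $\Sigma(J)$. Let $g$ be a Gaussian vector in $\mathbb R^d$ whose coordinates are independent, with mean $0$ and variance $d$. We call $J$ *saturated* if

$$\mathbb P\big(z+g\in\Omega(J)\big)\ge3/4\quad\text{for some }z\in\mathbb R^d.$$

Supersets of saturated sets are saturated.

**Lemma 4.1** *If $J$ and $J'$ are disjoint and saturated, then there is $z_0$ such that every point within $\sqrt d$ of $z_0$ is within $2\epsilon$ of $\Sigma(J\cup J')$.*

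**PROOF.** Let $z,z'$ be the points given by saturation, let $z_0=z+z'$, and let $\|w\|\le\sqrt d$. The total variation distance between the laws of $g$ and $w-g$ is at most $\|w\|/\sqrt{2\pi d}<1/2$. Hence $z'+w-g\in\Omega(J')$ with probability greater than $1/4$. For some value of $g$ this happens together with $z+g\in\Omega(J)$. Adding the two points gives $z_0+w\in\Omega(J)+\Omega(J')$. $\square$

### 4.1 An isoperimetric estimate

Fix a set $J$ which is not saturated, and write $\Omega=\Omega(J)$. Define

$$\lambda(w)=\frac{\operatorname{vol}((\Omega+w)\setminus\Omega)}{\operatorname{vol}\Omega},\qquad d\nu(\xi)=\frac{|\widehat{\mathbf 1_\Omega}(\xi)|^2}{\operatorname{vol}\Omega}\,d\xi .$$

Then $0\le\lambda\le1$ and $\lambda(w+w')\le\lambda(w)+\lambda(w')$. By Plancherel's theorem, $\nu$ is a probability measure and

$$\lambda(w)=\int\big(1-\cos2\pi\langle\xi,w\rangle\big)\,d\nu(\xi).\tag{3}$$

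**Lemma 4.2** *One has $\nu(\mathcal R)\ge1/10$.*

**PROOF.** We bound the low and the high frequencies separately. Since $J$ is not saturated, (3) gives

$$\int e^{-2\pi^2d\|\xi\|^2}d\nu=\mathbb E\big(1-\lambda(g)\big)=\frac1{\operatorname{vol}\Omega}\int_\Omega\mathbb P(z+g\in\Omega)\,dz\le\frac34 .$$

Thus $\nu\{\|\xi\|<1/(20\sqrt d)\}\le\frac34e^{\pi^2/200}<4/5$.

Next, the surface area of $\Omega$ is at most $(d/\epsilon)\operatorname{vol}\Omega$. Indeed, the part of $\partial\Omega$ on the sphere about a center $a\in\Sigma(J)$ lies in the Voronoi cell of $a$. The cone from $a$ over this part lies in that cell and in $\Omega$, and its volume is $\epsilon/d$ times the area of the part.

If $\mathbf n$ is the outer unit normal, then

$$\operatorname{vol}((\Omega+w)\setminus\Omega)=\tfrac12\|\mathbf 1_{\Omega+w}-\mathbf 1_\Omega\|_{L^1}\le\tfrac12\int_{\partial\Omega}|\langle w,\mathbf n\rangle| .$$

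Average this over a centered Gaussian $w$ with independent coordinates of variance $(2R)^{-2}$. Using (3), we obtain

$$\int\big(1-e^{-\pi^2\|\xi\|^2/(2R^2)}\big)\,d\nu\le\frac1{4R}\sqrt{\frac2\pi}\,\frac d\epsilon=\frac1{12}\sqrt{\frac2\pi}.$$

Hence $\nu\{\|\xi\|>R\}<1/10$, and the lemma follows. $\square$

**Lemma 4.3** *For every $I\subseteq\{1,\dots,N\}$,*

$$1+(1+\log N)\sum_{n\in I}\lambda(e_n)\ \ge\ \frac25\min_{\mathcal R}\Psi_I .$$

**PROOF.** The distance to the integers has the Fourier expansion

$$\|t\|_{\mathbb T}=\frac2{\pi^2}\sum_{j\ge1,\ j\text{ odd}}\frac{1-\cos2\pi jt}{j^2}.$$

Integrate it against $\nu$ and apply (3). Use $\lambda(jw)\le j\lambda(w)$ for $j\le N$, and $\lambda(jw)\le1$ for $j>N$. This gives

$$\int\|\langle\xi,w\rangle\|_{\mathbb T}\,d\nu=\frac2{\pi^2}\sum_{j\text{ odd}}\frac{\lambda(jw)}{j^2}\le\frac14\Big((1+\log N)\lambda(w)+\frac1N\Big).$$

Now sum over $w=e_n$, $n\in I$. The left side becomes $\int\Psi_I\,d\nu$, which is at least $\frac1{10}\min_{\mathcal R}\Psi_I$ by Lemma 4.2. $\square$

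### 4.2 Choosing the reserved vectors

**Lemma 4.4** *There is an absolute constant $C_1$ with the following property. Let $0<\theta\le1/2$, $s=\min_{\mathcal R}\Psi$, and $\Lambda=d\log(NR)$. If $\theta s\ge C_1\Lambda\log N$, then there are disjoint saturated sets $J,J'$ such that $\Psi_{J\cup J'}\le\theta\Psi$ on $\mathcal R$.*

**PROOF.** Call a set $I$ *light* if $\Psi_I\le\theta\Psi$ on $\mathcal R$. Let $m=\lceil360N\Lambda(\log N)/s\rceil$. Since $s\le N/2$, we have

$$m\le720N\Lambda(\log N)/s\le\theta N/8$$

when $C_1$ is large. We may also assume $\theta s\ge10$. Draw indices $n_1,\dots,n_m$ independently and uniformly from $\{1,\dots,N\}$, and let $I_t=\{n_1,\dots,n_t\}$.

1\. We first show that $I_m$ is light with probability at least $2/3$. Fix $\xi\in\mathcal R$ and let $X=\sum_t\|\langle\xi,e_{n_t}\rangle\|_{\mathbb T}$, so that $X\ge\Psi_{I_m}(\xi)$. Since $e^u\le1+2u$ on $[0,1/2]$,

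$$\mathbb Ee^X\le(1+2\Psi(\xi)/N)^m\le e^{\theta\Psi(\xi)/4}.$$

Therefore $\mathbb P(X\ge\theta\Psi(\xi)/2)\le e^{-\theta s/4}$.

The set $\mathcal R$ contains a $1/N$-net with at most $(1+2NR)^d\le e^{3\Lambda}$ points. For large $C_1$, the inequality $\Psi_{I_m}\le\theta\Psi/2$ thus holds on the whole net with probability at least $2/3$. In that event, the Lipschitz property gives

$$\Psi_{I_m}\le\tfrac\theta2(\Psi+1)+1\le\theta\Psi\quad\text{on }\mathcal R.$$

2\. We split $I_t$ into sets $J_t,J_t'$ as follows. Both start empty, and repeated indices are ignored. A new index joins the first set if that set is not yet saturated, and joins the second set otherwise. Put

$$X_t=\log\frac{\operatorname{vol}\Omega(J_t)\,\operatorname{vol}\Omega(J'_t)}{(\operatorname{vol}\Omega(\emptyset))^2}.$$

This sequence is nondecreasing, and $0=X_0\le X_m\le2d\log(1+N/\epsilon)\le2\Lambda$.

Let $G_t$ be the event that $I_t$ is light and that $J_t,J_t'$ are not both saturated. These events decrease with $t$. Suppose $G_{t-1}$ holds, and let $\lambda$ belong to the unsaturated set that receives the next new index. Drawing $n\notin I_{t-1}$ gives

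$$X_t-X_{t-1}=\log(1+\lambda(e_n))\ge\lambda(e_n)/2 .$$

The complement of $I_{t-1}$ has defect at least $s/2$ on $\mathcal R$. By Lemma 4.3,

$$\sum_{n\notin I_{t-1}}\lambda(e_n)\ge\frac{s/5-1}{1+\log N}\ge\frac s{30\log N}.$$

Summing the expected increments, we find

$$2\Lambda\ge\mathbb EX_m\ge\mathbb P(G_m)\,\frac{ms}{60N\log N}\ge6\Lambda\,\mathbb P(G_m).$$

Thus $\mathbb P(G_m)\le1/3$. By step 1, with positive probability $I_m$ is light and both $J_m$ and $J'_m$ are saturated. $\square$

## 5 Approximation error for arbitrary frames

We can now prove the converse to Theorem 3.3.

**Theorem 5.1** *There is an absolute constant $C_0$ with the following property. Let $R\ge1$ and suppose that*

$$\Psi(\xi)\ge\frac{C_0\,d\log N\log(NR)}{1-\alpha}\qquad\text{whenever }\ \frac1{2\sqrt d}\le\|\xi\|\le R.\tag{4}$$

*Then for every $y\in[-\alpha,\alpha]^N$ there is $q\in\{-1,1\}^N$ such that*

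$$\Big\|\sum_{n=1}^N(y_n-q_n)e_n\Big\|\le\frac{12d}R .\tag{5}$$

*In particular, $\operatorname{err}_\alpha(F)\le12d/(AR)$.*

**PROOF.** Let $p=\sum\frac12(1+y_n)e_n$. Since $4\epsilon=12d/R$, (5) says that some subset sum lies within $2\epsilon$ of $p$. If $2\epsilon\ge\sqrt d/2$, this follows from Lemma 3.2. So assume $2\epsilon<\sqrt d/2$.

By the homogeneity in (2), $\min_{\mathcal R}\Psi$ is at least one tenth of the right side of (4). Take $C_0=20C_1$ and $\theta=(1-\alpha)/2$. Let $I=J\cup J'$ be given by Lemma 4.4, and let $z_0$ be given by Lemma 4.1. Choose

$$z_1=\sum_{n\in I}\tfrac12(1+\sigma_n)e_n\in\Sigma(I),\qquad\sigma_n\in\{-1,1\},$$

with $\|z_1-z_0\|\le2\epsilon$, and set

$$w=2(p-z_1)-\sum_{n\notin I}e_n=\sum_{n=1}^Ny_ne_n-\sum_{n\in I}\sigma_ne_n .$$

For $\|\xi\|=1/2$, (2) and the inequality $\Psi_I\le\theta\Psi$ give

$$\langle\xi,w\rangle\le(\alpha+\theta)\Psi(\xi)=(1-\theta)\Psi(\xi)\le\sum_{n\notin I}|\langle\xi,e_n\rangle| .$$

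The right side is the support function of the convex set $\sum_{n\notin I}[-1,1]e_n$, so $w$ belongs to that set. Equivalently, $p-z_1\in\sum_{n\notin I}[0,1]e_n$.

Lemma 3.2 now gives $a\in\Sigma(I^c)$ with $\|p-z_1-a\|\le\sqrt d/2$. Then $p-a$ is within $\sqrt d$ of $z_0$. By Lemma 4.1 there is $b\in\Sigma(I)$ with $\|p-a-b\|\le2\epsilon$, and $a+b$ is the required subset sum.

For the last assertion, take $y_n=\langle x,e_n\rangle$ and apply $S^{-1}$. $\square$

The threshold in (4) has to grow with $R$.

**Example 5.2** *Let $d=1$ and $R=4^N$, and let the $e_n$ be independent and uniform on $[0,1]$. For $\xi\ge1/2$, each $\|\xi e_n\|_{\mathbb T}$ has density at most $4$. Hence*

$$\mathbb P\big(\Psi(\xi)\le N/50\big)\le(4N/50)^N/N!\le(4e/50)^N .$$

*Take a union bound over a $1/N$-net of $[1/2,R]$. Since $16e/50<1$, with probability tending to one we have $\Psi\ge N/100$ on this interval, and also $A\ge N/4$. There are only $2^N$ reconstructions, so $\operatorname{err}_\alpha(F)\ge\alpha2^{-N}$. Thus Theorem 5.1 becomes false if the threshold in (4) is replaced by $(\log R)/140$.*

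Suitable bits can be computed by dynamic programming. Round each $e_n$ to the grid $(NR)^{-1}\mathbb Z^d$, which changes every signed sum by at most $\sqrt d/(2R)$. The rounded partial sums take at most $(4N^2R)^d$ values and can be tabulated. This yields (5) with $13$ in place of $12$. The running time is polynomial in $N$ when $d$ is fixed and $R$ is polynomial in $N$.

Our first application needs no ordering of the frame.

**Corollary 5.3 (Frames spread over the sphere)** *Let $d\ge2$. There are $c,C>0$, depending on $d$ and $\alpha$, with the following property. If $F$ is unit-norm and every unit vector is within $h\le c/\log^2N$ of some $e_n$, then $\operatorname{err}_\alpha(F)\le Ch/A$. In particular, unit-norm tight frames with $h=O(N^{-1/(d-1)})$ have error $O(N^{-d/(d-1)})$.*

**PROOF.** Let $\gamma=1/(8\sqrt d)$ and $R=\gamma/(2h)$, and suppose $4\gamma\le\|\xi\|\le R$. The set of $t\in[0,1]$ for which $t\|\xi\|$ is within $\gamma$ of an integer has measure at most $\gamma/\|\xi\|+2\gamma/(1-\gamma)<1/2$. Its complement therefore contains at least $1/(12h)$ points which are $3h$-separated.

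For each such $t$, choose a unit vector $u$ with $\langle\xi,u\rangle=t\|\xi\|$, and a frame vector within $h$ of $u$. These frame vectors are distinct, and each contributes at least $\gamma/2$ to $\Psi(\xi)$. Hence $\Psi(\xi)\ge\gamma/(24h)$. The same count gives $N\ge1/(12h)$, so $R\le N$. For small $c$, Theorem 5.1 applies. $\square$

The factor $h$ cannot be improved in general. If all first coordinates of the $e_n$ lie in $h\mathbb Z$ and $h\le\alpha A$, then Theorem 3.3 gives $\operatorname{err}_\alpha(F)\ge h/(2B)$.

## 6 Frame paths

By a *frame path* we mean a continuous map $E:[0,1]\to\mathbb R^d$ with $\|E(t)\|\le1$ whose values span $\mathbb R^d$. Let $F_N=\{E(n/N)\}_{n=1}^N$. Its frame operator, divided by $N$, converges to the positive definite matrix $\int_0^1E(t)E(t)^{T}dt$. Hence $N\lesssim A\le B\le N$ for large $N$.

In this section $N$ is large, and implied constants may depend on $E$, $\alpha$, and the order of smoothness. Recall that $k(E)$ is the least degree of a polynomial $\langle\xi,E\rangle$ with $\xi\neq0$.

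### 6.1 Paths of finite smoothness

Let $\beta>0$ and $r=\lceil\beta\rceil$. We write $E\in C^\beta$ if $E^{(r-1)}$ is Hölder continuous with exponent $\beta-r+1\in(0,1]$. If $\Delta_\tau$ denotes the forward difference with step $\tau$, then $\|\Delta_\tau^rE(t)\|\le M\tau^\beta$ for a constant $M$.

In [4], the higher order frame variation bounds the $\Sigma\Delta$ error from above. Here a directional version of it bounds the defect from below.

**Lemma 6.1** *Let $E\in C^\beta$ be a frame path with $k(E)\ge\beta$. There is $c>0$ such that, for large $N$, the defect of $F_N$ satisfies*

$$\Psi(\xi)\ge cN^{1+\beta-r}\qquad\text{for }\ 1/(2\sqrt d)\le\|\xi\|\le cN^\beta .$$

**PROOF.** For unit vectors $\eta$ and $0\le\tau\le1/r$, let

$$v(\eta,\tau)=\int_0^{1-r\tau}|\langle\eta,\Delta^r_\tau E(t)\rangle|\,dt .$$

A continuous function whose $r$th differences all vanish is a polynomial of degree less than $r$. Since $k(E)\ge r$, compactness gives $\kappa=\min_\eta\max_\tau v(\eta,\tau)>0$. Choose $\tau_0\in(0,1/r)$ so that $v$ changes by at most $\kappa/4$ when $\tau$ changes by at most $\tau_0$.

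Let $f(n)=\langle\xi,E(n/N)\rangle$, and for integers $h\ge1$ let $V_h=\sum_{n=1}^{N-rh}|\Delta_h^rf(n)|$. By uniform continuity of $E$,

$$\frac{V_h}{N\|\xi\|}=v\big(\xi/\|\xi\|,\,h/N\big)+o(1),$$

uniformly in $\xi$ and $h\le N/r$. Therefore every $h\le\tau_0N$ has a positive multiple $jh\le N/r$ with $V_{jh}\ge\kappa N\|\xi\|/2$. Since $\Delta_{jh}^r$ is a sum of $j^r$ translates of $\Delta_h^r$, we have $V_{jh}\le j^rV_h$. It follows that

$$V_h\ge\frac\kappa2N\|\xi\|\,(h/N)^r .\tag{6}$$

Take $h=\lfloor c_1N\|\xi\|^{-1/\beta}\rfloor$, where $Mc_1^\beta\le1/2$ and $c_1(2\sqrt d)^{1/\beta}\le\tau_0$. For $1/(2\sqrt d)\le\|\xi\|\le(c_1N)^\beta$, we have $1\le h\le\tau_0N$ and $|\Delta^r_hf|\le1/2$. Hence $|\Delta_h^rf|=\|\Delta_h^rf\|_{\mathbb T}$, and the triangle inequality gives $V_h\le2^r\Psi(\xi)$. Together with (6), this yields

$$\Psi(\xi)\gtrsim N\|\xi\|^{1-r/\beta}\gtrsim N^{1+\beta-r}.\qquad\square$$

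**Theorem 6.2** *Let $\beta>0$.*

(a) *If $E\in C^\beta$ is a frame path with $k(E)\ge\beta$, then $\operatorname{err}_\alpha(F_N)\lesssim N^{-\beta-1}$.*

(b) *For every $d\ge2$ and every positive sequence $\varepsilon_N\to0$, there is a unit-norm path as in* (a) *with $\operatorname{err}_\alpha(F_N)\ge\varepsilon_NN^{-\beta-1}$ for infinitely many $N$.*

**PROOF.** Since $1+\beta-r>0$, Lemma 6.1 gives (4) with $R=cN^\beta$ for large $N$. This proves (a).

For (b), start from the unit-norm path

$$E_0(t)=\frac{(1,t,\dots,t^{d-1})}{\sqrt{1+t^2+\dots+t^{2d-2}}}.$$

The polynomial under the root has simple zeros, so $k(E_0)=\infty$. Let $f_0$ be the second coordinate of $E_0$, and note that $0\le f_0\le1/\sqrt2$.

Fix a small $\delta>0$. Choose increasing powers of two $N_j$ with $\varepsilon_{N_j}\le\delta2^{-j-2}$, and let $b_j$ be the least power of two with $b_j\ge2^jN_j^\beta/\delta$. Let $\varphi$ be smooth and supported in $(-1/2,1/2)$, with $\varphi(0)=1$. Define

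$$f_j(t)=f_{j-1}(t)+\sum_{n=1}^{N_j}a_{j,n}\,\varphi(N_jt-n),$$

where $a_{j,n}$ moves $f_{j-1}(n/N_j)$ to a nearest point of $b_j^{-1}\mathbb Z$. The $j$th correction has $C^\beta$ norm $O(N_j^\beta/b_j)=O(\delta2^{-j})$, and it vanishes on all earlier grids. Thus $f=\lim f_j$ belongs to $C^\beta$, is within $O(\delta)$ of $f_0$, and satisfies $b_jf(n/N_j)\in\mathbb Z$ for $1\le n\le N_j$.

Form $E$ by replacing the coordinate $f_0$ with $f$ and multiplying the other coordinates by $\sqrt{(1-f^2)/(1-f_0^2)}$. This is a unit-norm $C^\beta$ path uniformly close to $E_0$. For small $\delta$, compactness shows that it spans $\mathbb R^d$ and has $k(E)\ge r$. Apply Theorem 3.3 with $\xi$ equal to $b_j$ times the second basis vector. For large $j$ we get

$$\operatorname{err}_\alpha(F_{N_j})\ge\frac1{2N_jb_j}\ge\delta2^{-j-2}N_j^{-\beta-1}.\qquad\square$$

### 6.2 Smooth paths

**Theorem 6.3** *Let $E$ be a $C^\infty$ frame path, and let $k=k(E)$.*

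(a) *If $k=\infty$, then $\operatorname{err}_\alpha(F_N)=O(N^{-r})$ for every $r$.*

(b) *If $k<\infty$, then $N^{-(k+1)(k+2)/2}\lesssim\operatorname{err}_\alpha(F_N)\lesssim N^{-k-1}$.*

(c) *If $k<\infty$ and some polynomial $\langle\xi,E\rangle$ of degree $k$ has rational coefficients, then $N^{-k-1}\lesssim\operatorname{err}_\alpha(F_N)\lesssim N^{-k-1}$.*

**PROOF.** The upper bounds follow from Theorem 6.2, or from Lemma 3.2 when $k=0$.

Suppose $\langle\xi,E(t)\rangle=\sum_{j\le k}c_jt^j$ with $\xi\ne0$. Then

$$\langle S\xi,\widetilde x\rangle=\sum_{j=0}^kc_jN^{-j}\sum_{n=1}^Nq_nn^j .$$

The $j$th inner sum takes at most $2N^{j+1}$ values. So the component of $\widetilde x$ along $S\xi$ takes at most $2^{k+1}N^{(k+1)(k+2)/2}$ values. The intervals of radius $\operatorname{err}_\alpha(F_N)$ about these values must cover $[-\alpha,\alpha]$, which proves (b).

For (c), scale $\xi$ so that the $c_j$ are integers. Then $\Psi(N^k\xi)=0$, and Theorem 3.3 applies. $\square$

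### 6.3 Holonomic paths

We call $E$ *holonomic* if it is real analytic on a neighborhood of $[0,1]$ and its coordinates solve a common nontrivial homogeneous linear differential equation with polynomial coefficients. This includes analytic paths whose coordinates are algebraic functions or exponential polynomials. For such paths we can let the order grow with $N$. We first bound their high derivatives from below.

**Lemma 6.4** *Let $E$ be a holonomic frame path with $k(E)=\infty$. There are $\ell$ and $C$ such that, for all large $r$, all $t\in[0,1]$, and all $\xi$,*

$$\max_{r\le i\le r+\ell}|\langle\xi,E^{(i)}(t)\rangle|\ge r^{-Cr}\|\xi\| .$$

**PROOF.** Let $\|\xi\|=1$ and $f=\langle\xi,E\rangle$. Write the equation as $\sum_ba_b(t)f^{(b)}=0$, and let $v$ be the maximum of $\deg a_b-b$ over the nonzero $a_b$.

For large $i$, differentiate the equation $i+v$ times. This gives a linear relation among $f^{(i)},\dots,f^{(i+\ell)}$, with $\ell\ge1$ fixed and with coefficients polynomial in $i$ and $t$. The coefficient of $f^{(i)}$ is

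$$\sum_{b:\ \deg a_b=b+v}\binom{i+v}{b+v}a_b^{(b+v)} .$$

It does not depend on $t$. It is a nonzero polynomial in $i$, because its terms have distinct degrees. Hence there are $i_0$ and $C'$ such that

$$|f^{(i)}(t)|\le i^{C'}\max_{1\le l\le\ell}|f^{(i+l)}(t)|\qquad(i\ge i_0).$$

By downward induction, $|f^{(i)}(t)|\le r^{C'r}\max_{r\le j\le r+\ell}|f^{(j)}(t)|$ for $i_0\le i\le r$.

Since $f$ is analytic and is not a polynomial, at each $t$ some derivative of order at least $i_0$ is nonzero. By compactness in $(\xi,t)$, there are $i_1$ and $c>0$ with $\max_{i_0\le i\le i_1}|f^{(i)}(t)|\ge c$ for all $\xi$ and $t$. The lemma follows. $\square$

The next lemma says that a polynomial which stays near the integers has essentially no larger degree than its size allows. We use three classical facts.

- Markov's inequality: a polynomial $U$ of degree less than $D$ satisfies $\max_{[0,W]}|U'|\le(2D^2/W)\max_{[0,W]}|U|$.
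- An algebraic integer of degree $n\ge2$ which is not a root of unity has a conjugate of modulus at least $1+(\log n)/(6n^2)$ [23].
- For $a>b\ge1$, the cyclotomic polynomials satisfy $|\operatorname{Res}(\Phi_a,\Phi_b)|=p^{\phi(b)}$ if $a/b$ is a power of a prime $p$, and $|\operatorname{Res}(\Phi_a,\Phi_b)|=1$ otherwise [24].

**Lemma 6.5** *There is an absolute constant $K_0$ with the following property. Let $K\ge K_0$ and $W\ge K^{200}$ be integers. Let $T$ be a real polynomial of degree less than $K$ such that $\|T(n)\|_{\mathbb T}\le K^{-200}$ for $n=0,\dots,W$. Put $M=\max_{[0,W]}|T|$. Then there is a real polynomial $P$ with*

$$\max_{[0,W]}|T-P|\le1\qquad\text{and}\qquad\deg P\le\frac{2\log(M+2)}{\log W}.$$

**PROOF.** Let $m(n)$ be the integer nearest to $T(n)$, and let $\varepsilon(n)=T(n)-m(n)$. Put $D=K^3$, and let $\mathsf Z$ be the forward shift on sequences.

1\. We find a recurrence for $m$. For $b\in\{0,1\}^D$, the moments $\sum_{i=0}^{D-1}b_ii^j$, $0\le j<K$, together take at most $(2D^K)^K<2^D$ values. Subtract two vectors with equal moments. We obtain a nonzero polynomial $Q$ of degree less than $D$, with coefficients in $\{0,\pm1\}$, which is divisible by $(z-1)^K$. We may assume that $Q$ is monic and $Q(0)\ne0$.

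Since $Q(\mathsf Z)T=0$, the integers $Q(\mathsf Z)m(n)$ have modulus at most $DK^{-200}<1$ for $0\le n\le W-\deg Q$. So they vanish, and $m$ extends to an infinite integer sequence annihilated by $Q(\mathsf Z)$. Its minimal polynomial $G$ is a monic divisor of $Q$ in $\mathbb Z[z]$.

2\. We show that all roots of $G$ are roots of unity. The integer sequence $w=(\mathsf Z-1)^Km$ satisfies $|w(n)|\le2^K$ for $0\le n\le W-K$. Its minimal polynomial $G_1$ has among its roots all roots of $G$ other than $1$. Suppose $G_1$ has degree $l\ge1$.

The Hankel matrices $H_n=(w(n+i+j))_{0\le i,j<l}$ satisfy $H_n=H_0\mathsf C^n$, where $\mathsf C$ is a companion matrix of $G_1$. By minimality, $\det H_0$ is a nonzero integer. For $n=\lfloor W/2\rfloor$, Cramer's rule bounds the entries of $\mathsf C^n$ by $l!\,2^{Kl}$, so its spectral radius is at most $e^{K^5}$. All roots of $G_1$ therefore have modulus at most

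$$e^{3K^5/W}<1+1/(10D^2).$$

They are nonzero algebraic integers, so they are roots of unity by [23].

Consequently $G=\prod_a\Phi_a^{\mu_a}$. Since $\phi(a)\ge\sqrt{a/2}$, only orders $a\le Y=2D^2$ occur. We have

$$m(n)=\sum_\omega p_\omega(n)\omega^n,$$

where $\omega$ runs over the roots of $G$, and $\deg p_\omega=\mu_a-1$ if $\omega$ has order $a$. Let $P=p_1$, with $P=0$ if $\mu_1=0$. This polynomial is real.

3\. We show that $T-P$ and the remaining $p_\omega$ are small. For $0\le n\le W$, write

$$\varepsilon(n)=\sum_\omega U_\omega(n)\omega^n,\qquad U_1=T-P,\quad U_\omega=-p_\omega\ \ (\omega\ne1).$$

There are at most $D$ terms, their degrees are less than $D$, and distinct $\omega$ are at least $4/Y^2$ apart. Let $u=|U_{\omega_0}(t_0)|$ be the maximum of all the $|U_\omega|$ on $[0,W]$.

Take $L=\lfloor W/(4D^2)\rfloor$ consecutive integers in $[0,W]$, all within distance $L$ of $t_0$. By Markov's inequality, on this run $U_{\omega_0}$ stays within $u/2$ of $U_{\omega_0}(t_0)$, and every $U_\omega$ has variation at most $u/2$. Average $\varepsilon(n)\omega_0^{-n}$ over the run. The term $\omega_0$ contributes at least $u/2$ in modulus. By summation by parts, each other term contributes at most $Y^2u/L$. Thus

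$$K^{-200}\ge u/2-DY^2u/L\ge u/4.$$

In particular, $|T-P|\le4K^{-200}\le1$ on $[0,W]$.

4\. Suppose that $\deg P>2\log(M+2)/\log W$. Then $\mu_1\ge2$ and $\max_{[0,W]}|P|\le W^{(\mu_1-1)/2}$. Repeated use of Markov's inequality bounds the constant $|P^{(\mu_1-1)}|$ by $(2D^2W^{-1/2})^{\mu_1-1}$. For a root $\omega$ of order $a>1$, it bounds $|p_\omega^{(\mu_a-1)}|$ by $4K^{-200}(2D^2/W)^{\mu_a-1}$. In both cases,

$$|p_\omega^{(\mu_a-1)}|\le K^{-40\mu_a}.\tag{7}$$

Choose $a$ for which $\mu^*=\phi(a)\mu_a$ is largest. For $\omega$ of order $a$, apply the polynomial $G(z)/(z-\omega)$ in $\mathsf Z$ to $m$, and evaluate at $n=0$. The result is the nonzero number

$$\omega^{\mu_a-1}\,p_\omega^{(\mu_a-1)}\,\Phi_a'(\omega)^{\mu_a}\prod_{b\ne a}\Phi_b(\omega)^{\mu_b}.$$

It is also the value at $\omega$ of an integer polynomial that does not depend on the choice of $\omega$. Hence its product over all $\omega$ of order $a$ is a nonzero integer. Since $\Phi_a'(\omega)$ divides $a$ in $\mathbb Z[\omega]$, we have $\prod_\omega|\Phi_a'(\omega)|\le a^{\phi(a)}$. Taking logarithms and using (7),

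$$40\mu^*\log K\le\mu^*\log a+\sum_{b\ne a}\mu_b\log|\operatorname{Res}(\Phi_a,\Phi_b)| .$$

Now use $\mu_b\le\mu^*/\phi(b)$. The terms with $b=a/p^j$ contribute at most $\mu^*\log a$ in total. A term with $b=ap^j$ contributes at most $2\mu^*p^{-j}\log p$, since $\phi(ap^j)\ge\phi(a)p^j/2$. By Mertens' estimate, $\sum_{p^j\le Y}p^{-j}\log p=\log Y+O(1)$. Therefore

$$40\log K\le4\log Y+O(1)=24\log K+O(1),$$

which is false for large $K$. $\square$

**Theorem 6.6** *Let $E$ be a holonomic frame path with $k(E)=\infty$. There is $c>0$ such that $\operatorname{err}_\alpha(F_N)\le\exp(-N^c)$ for all large $N$.*

**PROOF.** Let $\ell$ and $C$ be as in Lemma 6.4, and fix $0<c<\min\{1/5000,\,1/(12C)\}$. By Theorem 5.1, it suffices to show that

$$\Psi(\xi)\ge N^{1/20}\qquad\text{for }\ 1/(2\sqrt d)\le\|\xi\|\le\exp(N^c).$$

Fix a large integer $j_0\ge\max\{\ell,K_0,4\}$. Lemma 6.1 with $\beta=j_0+1$ covers the range $\|\xi\|\le N^{j_0}$. So let $N^{j-1}<\|\xi\|\le N^j$ with $j_0<j\le N^c$, and suppose that $\Psi(\xi)<N^{1/20}$.

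Let $W=\lfloor N^{9/10}\rfloor$. There are at least $N^{1/10}/2$ disjoint runs of $W+1$ consecutive indices. On one of them, say $n_0,\dots,n_0+W$, we have $\|\langle\xi,E(n/N)\rangle\|_{\mathbb T}\le2N^{-1/20}$ throughout.

Let $K=20j$, and let $T$ be the Taylor polynomial of degree less than $K$ at $0$ of the function $u\mapsto\langle\xi,E((n_0+u)/N)\rangle$. By analyticity, $\|E^{(i)}\|\le M_0^{i+1}i!$ on $[0,1]$ for some $M_0$. The Taylor remainder on $[0,W]$ is therefore at most

$$N^jM_0^{K+1}N^{-K/10}=M_0(M_0^{20}/N)^j\le N^{-1/20}.$$

It follows that $\|T(n)\|_{\mathbb T}\le3N^{-1/20}\le K^{-200}$ for $n=0,\dots,W$. Also $W\ge K^{200}$ and $\max_{[0,W]}|T|\le N^j+1$. Lemma 6.5 gives a polynomial $P$ of degree less than $3j$ with $|T-P|\le1$ on $[0,W]$.

For $3j\le i\le3j+\ell\le4j$, Markov's inequality now yields

$$|\langle\xi,E^{(i)}(n_0/N)\rangle|=N^i\,|(T-P)^{(i)}(0)|\le(2K^2N/W)^i\le N^{i/8}\le N^{j/2}.$$

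On the other hand, by Lemma 6.4 one of these numbers is at least

$$(3j)^{-3Cj}N^{j-1}\ge N^{3j/4-1}>N^{j/2}.$$

This contradiction completes the proof. $\square$

We have not tried to optimize $c$. The following examples show how strongly the error depends on the parametrization.

**Example 6.7** *For each $k\ge1$, the path $\big(t^k/2,\sqrt{1-t^{2k}/4}\,\big)$ traces the same arc of the unit circle. By Theorem 6.3, its optimal one-bit error has exact order $N^{-k-1}$. At constant speed this arc is $(\sin(\pi t/6),\cos(\pi t/6))$, and Theorem 6.6 gives error at most $\exp(-N^c)$. A bound of this form also holds for the algebraic path $E_0$ in the proof of Theorem 6.2, in every dimension $d\ge2$.*

**Example 6.8** *The path of the harmonic frames has $k(E)=0$ in odd dimensions and $k(E)=\infty$ in even dimensions. Hence the worst-case error of order $1/N$ found in [4] for odd $d$ is forced by the frame. The error of order $1/N$ found there for even $d$ and odd $N$ is a feature of the scheme.*

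## 7 Multibit alphabets

The last section of [4] seeks multibit error bounds which are proportional to the step size $\delta$, on a range of signals that does not shrink with $\delta$. Every upper bound above has such a version. Let

$$\mathcal A_K^\delta=\{\pm\delta/2,\ \pm3\delta/2,\ \dots,\ \pm(K-1/2)\delta\}.$$

**Theorem 7.1** *Suppose $A\ge\sqrt d/\alpha$. For every $x$ with $\|x\|\le(K-1)\delta$, there are $q_n\in\mathcal A_K^\delta$ such that*

$$\Big\|x-\sum_{n=1}^Nq_nS^{-1}e_n\Big\|\le\frac\delta2\operatorname{err}_\alpha(F).$$

**PROOF.** Apply Lemma 3.2 to the nonzero fractional parts of the numbers $\langle x,e_n\rangle/\delta$. This rounds each coefficient to a neighboring point $p_n\in\delta\mathbb Z$, with $|p_n|\le(K-1)\delta$, in such a way that

$$x'=x-\sum_{n=1}^Np_nS^{-1}e_n\qquad\text{satisfies}\qquad\|x'\|\le\frac{\delta\sqrt d}{2A}\le\frac{\alpha\delta}2 .$$

Let $\sigma_n\in\{-1,1\}$ be optimal bits for $2x'/\delta$, and take $q_n=p_n+\delta\sigma_n/2$. $\square$

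**Corollary 7.2** *Let $E\in C^\beta$ be a frame path with $k(E)\ge\beta$. For large $N$, every $x$ with $\|x\|\le(K-1)\delta$ can be quantized in $F_N$ with the alphabet $\mathcal A_K^\delta$ so that canonical reconstruction has error $O(\delta N^{-\beta-1})$, uniformly in $K$ and $\delta$.*

**PROOF.** Combine Theorems 6.2 and 7.1 with $\alpha=1/2$. $\square$

For instance, a Lipschitz frame path with $\int_0^1E=0$ has $k(E)\ge1$. So for such paths the order $\delta/N^2$ sought in [4] is attainable for all large $N$ of either parity, with no assumption on second differences.
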